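# FedTeas as Inexact Mini-Batch SGD: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

FedTeas is a federated method in which distillation steers a sharpness-aware perturbation. Its main theorem is a non-convex convergence bound, derived through seven lemmas. That theorem is false as printed, so it cannot be proved at its literal strength. We prove a corrected version from two short lemmas, with no recursion over local steps and no analysis of the perturbation direction. The result keeps the original algorithm, learning rates and $O(1/\sqrt{ENT})$ rate, now for the squared gradient norm. Under an explicit condition, it also gives the original right-hand side with all its constants. One-dimensional counterexamples show that none of the corrections can simply be omitted.

## 1 Introduction

In Federated Learning (FL), clients take several steps between communications, so a convergence proof must control how far they drift. Sharpness-Aware Minimization (SAM; Foret et al., 2021) adds a second displacement by evaluating each gradient at a perturbed point. FedTeas (Anonymous, 2027), which we call *the source*, uses knowledge distillation (KD) to choose that point.

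The proof of the source's Theorem 1 follows each displacement with its own recursion. One of these requires a Hessian expansion of the KD loss and a small-angle approximation. We avoid both by comparing every local gradient with the gradient of *the same mini-batch at the server model*. The average discrepancy satisfies a single linear inequality on every sample path. A round is therefore one step of mini-batch SGD with a small error.

This paper makes three contributions.

- We prove the corrected theorem for every perturbation rule of radius $\rho$, using only smoothness and elementary inequalities (Theorem 1; the whole proof is Appendices A.1–A.3).
- We recover the source's right-hand side under an explicit condition (Corollary 1). For smooth nonnegative batch losses, we also recover its rate with no variance or heterogeneity assumption (Corollary 2).
- We disprove the printed statement and justify each correction by an example (Section 5).

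## 2 Related Work

The FL problem (McMahan et al., 2017) is to minimize

$$f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f_i(w,\xi),\qquad f^*=\inf f>-\infty .$$

Karimireddy et al. (2020), Reddi et al. (2021) and Yang et al. (2021) analyze separate local and global learning rates through a recursion for the mean-square client drift. The schedule used below appears in Yang et al. The FedSAM analysis of Qu et al. (2022) adds a recursion for the perturbations and a variance assumption on normalized gradients. Fan et al. (2024) and the source build on that analysis. Yuan et al. (2026) treat a federated SAM method with smooth mini-batch losses, as we do. They also bound the second moment of the gradients uniformly, which the source does not assume.

The ingredients of our proof have precedents. The closest work is Malinovsky et al. (2022), who treat a local pass as an approximate gradient at the server model. Bounding a drift by a small multiple of itself appears, in mean square, in Mishchenko et al. (2020). Khanh et al. (2024) and Adly & Le (2026) study SAM as inexact gradient descent, and Piaseczny et al. (2026) compare a SAM step with an SGD step on the same sample. Our descent step is the usual one for biased SGD (Ajalloeian & Stich, 2020). What we add is the arrangement: one pathwise inequality covers drift and perturbation together, before any expectation is taken.

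Corollary 2 uses the weighting argument of Khaled & Richtárik (2023); Wang et al. (2026) study FedAvg under related conditions. Si & Yun (2023) showed that SAM has an unavoidable error of order $L^2\rho^2$, and our sine example adapts theirs.

## 3 The FedTeas Iteration

In round $t$, client $i$ starts at $w^t_{i,0}=w^t$ and takes $E$ steps, after which the server aggregates:

$$\tilde g^t_{i,j}=\nabla f_i(w^t_{i,j}+\epsilon^t_{i,j},\xi^t_{i,j}),\qquad w^t_{i,j+1}=w^t_{i,j}-\eta_l\tilde g^t_{i,j},\qquad w^{t+1}=w^t+\frac{\eta_g}{N}\sum_i(w^t_{i,E}-w^t).\tag{1}$$

The batches are drawn independently, and $\mathbb E_\xi\nabla f_i(w,\xi)=\nabla f_i(w)$ for each fixed $w$. FedTeas takes $\epsilon^t_{i,j}$ to be $\rho$ times the normalized gradient of $\alpha_1L_{\rm CE}+\alpha_2D_{\rm KL}$ on the batch $\xi^t_{i,j}$, with teacher $w^t$. We normalize the zero vector to zero.

**Remark 1.** Our upper bounds use only $\|\epsilon^t_{i,j}\|\le\rho$, and the perturbation may depend on the current batch. They therefore also cover decoupled FedTeas, FedSAM and FedLESAM.

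## 4 Theoretical Analysis

### 4.1 The Printed Statement

Throughout, we use the source's parameters

$$\eta_l=\frac1{\sqrt T\,EL},\qquad \eta_g=\sqrt{EN},\qquad 0<C\le\frac12-\frac{30}T .$$

The last condition forces $T>60$. Let $\tilde w^0$ be any point within distance $\rho$ of $w^0$, and put

$$\Delta=f(w^0)-f^*,\qquad \tilde\Delta=f(\tilde w^0)-f^*,\qquad a=\sqrt{EN/T},\qquad M_p=\frac1T\sum_{t=1}^{T}\mathbb E\|\nabla f(w^t)\|^p .$$

The source assumes that each $f_i$ is $L$-smooth, that Assumption 2 below holds, and that *normalized* stochastic gradients have mean-square error at most $\sigma_l^2$. Its Theorem 1 asserts $M_1\le\mathcal B$, where

$$\mathcal B=\frac1C\left[\frac{L\tilde\Delta}{\sqrt{ENT}}+\frac{90\sigma_g^2}{T}+\sigma_l^2\Big(\frac{10L^2}{ET^2}+\frac{L^2}{2\sqrt{EN}\,T^{3/2}}\Big)+(\alpha_1+\alpha_2)^2\Big(\frac{2L^2}{T^2}+\frac{120}{E^2T^4}\Big)+\frac{180L^2}{T^2}\right].$$

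Its proof works with squared norms until the last display. It also sets $\rho=T^{-1/2}$ and requires $\eta_g\eta_l\le1/(EL)$, which means $T\ge EN$. Even with these conditions restored, $M_2\le\mathcal B$ can fail (Section 5).

### 4.2 Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 2 (Heterogeneity).** $\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2$ for all $i,w$.

**Assumption 3 (Variance).** $\mathbb E_\xi\|\nabla f_i(w,\xi)-\nabla f_i(w)\|^2\le\sigma^2$ for all $i,w$.

These differ from the source's assumptions in two ways. Smoothness applies to batch losses, because one batch determines both the perturbation and the update. The variance is unnormalized, because the normalized condition always holds with $\sigma_l^2=4$ and so cannot limit the size of the noise.

**Theorem 1.** *Let Assumptions 1–3 hold and let $T\ge EN$. Put $\kappa=\frac{3-a}4-\frac3T$, so that $\kappa\ge C$. For every $\rho\ge0$,*

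$$M_2\le\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla f(w^t)\|^2\le\frac1\kappa\left[\frac{L\Delta+\sigma^2}{\sqrt{ENT}}+\frac{3(\sigma_g^2+\sigma^2)}{T}+3L^2\rho^2\right].\tag{2}$$

*Proof.* See Appendix A.3. □

**Corollary 1 (The source's bound).** *In Theorem 1, let $\rho\le T^{-1/2}$ and put $D=\sigma^2+aL^2$. Then*

$$M_2\le\mathcal B+\frac4C\left(\frac{\sigma^2}{\sqrt{ENT}}+\frac{L^2}{T}\right).$$

*If $8D\le(1-a)L\tilde\Delta$, then $M_2\le\mathcal B$.*

The source's Lemmas B.1–B.2 assign each gradient the variance $L^2\rho^2\sigma_l^2$. At that noise level $D\to0$ as $T\to\infty$. So, with the other parameters fixed and $\Delta>0$, Corollary 1 gives $M_2\le\mathcal B$ for all large $T$.

Cross-entropy is nonnegative, and this allows us to obtain the rate without Assumptions 2 and 3.

**Corollary 2 (Nonnegative losses).** *Let Assumption 1 hold, let every $f_i(\cdot,\xi)$ be nonnegative, and let $T\ge EN$. Then*

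$$M_2\le2e^9\left(\frac{Lf(w^0)}{\sqrt{ENT}}+L^2\rho^2\right).$$

Both corollaries are proved in Appendix A.4, and Appendix A.5 treats partial participation. For $\rho\le T^{-1/2}$, each corollary gives $M_2=O(1/\sqrt{ENT})$, and hence $M_1\le\sqrt{M_2}=O((ENT)^{-1/4})$.

**Role of Distillation.** The weights $\alpha_1,\alpha_2$ do not appear in (2), and the KD loss need not be smooth. Distillation changes only the direction of the perturbation, which the proof never uses.

## 5 Counterexamples

**Setup.** Take $w\in\mathbb R$, $E=L=1$, $\rho=T^{-1/2}$ and $C=\frac12-\frac{30}T$, and fix $\alpha_1>0$ and $\alpha_2$. All clients share a positive batch loss $\ell(w,\xi)$ and a batch distribution. Such a loss is the cross-entropy of the first class under the logits $(0,\log(e^\ell-1))$.

Since $E=1$, the student equals the teacher when the perturbation is computed. The KL term is then at its minimum and has zero gradient, so FedTeas becomes

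$$w^{t+1}=w^t-\frac aN\sum_i\ell'\big(w^t+\rho\operatorname{sign}\ell'(w^t,\xi_i^t),\ \xi_i^t\big).$$

Every example below satisfies the source's assumptions with $\sigma_g=0$ and $\sigma_l^2=4$. Thus $\mathcal B=\tilde\Delta/(C\sqrt{NT})+O(T^{-3/2})$.

**The square and the variance term are needed.** Let $\ell=1+\frac12(w-\xi)^2$ with $\xi=\pm\sigma$ equally likely, so that $f'(w)=w$. Fix $N$, $w^0$ and $\sigma>0$, and let $T\to\infty$. Then $\mathcal B=(2\Delta+o(1))/\sqrt{NT}$. With $\bar\xi^t$ the average over clients,

$$w^{t+1}=(1-a)w^t+a\bar\xi^t-a\rho s_t,\qquad |s_t|\le1 .$$

Unrolling shows that $w^t$ is within $\rho$ of $(1-a)^tw^0+Z_t$, where $Z_t=a\sum_{k<t}(1-a)^{t-1-k}\bar\xi^k$. Uniformly over $t\ge T^{3/4}$,

$$\mathbb EZ_t^2=\frac{a\sigma^2\big(1-(1-a)^{2t}\big)}{N(2-a)}=(1+o(1))\frac{\sigma^2}{2\sqrt{NT}} .$$

Since $\rho=o(T^{-1/4})$, we get $M_2\ge(1-o(1))\sigma^2/(2\sqrt{NT})$. Hence $M_2>\mathcal B$ for large $T$ whenever $\sigma^2>4\Delta$. In particular, the restriction on $\sigma^2$ in Corollary 1 has the right order.

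As a weighted sum of independent signs, $Z_t$ is symmetric and satisfies $\mathbb EZ_t^4\le3(\mathbb EZ_t^2)^2$. Symmetry and Hölder's inequality give

$$\mathbb E|w^t|\ge\mathbb E|Z_t|-\rho\ge(\mathbb EZ_t^2/3)^{1/2}-\rho .$$

So $M_1=\Omega(T^{-1/4})$ for every $\sigma>0$, and the printed claim $M_1\le\mathcal B$ fails for all large $T$.

**The term $L^2/T$ is needed, even without noise.** Let $N=1$, $w^0=0$ and $\ell=f=1+\lambda^2\sin(w/\lambda)$, where $\lambda=2\rho/\pi$. Then $f'(0)=\lambda>0$ and $f'(\rho)=0$, so the iterate never moves. Thus $M_2=4/(\pi^2T)$, whereas $\tilde\Delta\le2\lambda^2$ gives $\mathcal B=O(T^{-3/2})$.

**A condition of the form $T\gtrsim EN$ is needed.** Let $\ell=1+w^2/2$, $w^0=1$ and $N=9T$. Then $a=3$ and $|w^{t+1}|=2|w^t|+3\rho$. The gradients grow exponentially while $\mathcal B\to0$.

**Smoothness of $f_i$ alone is insufficient, even with bounded variance.** Choose a continuous $q$ supported on $[-1,1]$ with

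$$|q|\le2,\qquad q(0)=2,\qquad q(\rho)=-1-\rho,\qquad q(-\rho)=1-\rho .$$

Let $\ell=3+\frac12(w+1)^2+\xi\int_0^wq$ with $\xi=\pm1$ equally likely, and take $N=1$, $w^0=0$. Then $f$ is $1$-smooth and the gradient variance is at most $4$. However, $\ell'(0,\xi)=1+2\xi$ has sign $\xi$, and $\ell'(\xi\rho,\xi)=0$. The iterate stays at $0$, so $M_1=M_2=1$ while $\mathcal B\to0$.

## 6 Conclusion and Limitations

The convergence of FedTeas follows from one pathwise comparison and one descent step. The result necessarily differs from the printed theorem, in the ways described in Section 4. We have not optimized the constants, and the one in Corollary 2 is large. We do not address the source's generalization bound or its variants FedTeasC and FedTeasM.

## Appendix A: Convergence Proofs

### A.1 One Round as One Step

Fix a round and drop the index $t$. Write $w=w^t$ and $G=\nabla f(w)$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Let $\operatorname{avg}$ denote the average over the $EN$ pairs $(i,j)$. Define

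$$v_{i,j}=\nabla f_i(w,\xi_{i,j}),\qquad r_{i,j}=\tilde g_{i,j}-v_{i,j},\qquad z=\operatorname{avg}v_{i,j}-G,\qquad r=\operatorname{avg}r_{i,j}.$$

With $h=\eta_g\eta_lE=a/L$, the update (1) reads

$$w^{t+1}=w-h(G+z+r).$$

Given the earlier rounds, the $v_{i,j}$ are independent with means $\nabla f_i(w)$. In particular, $\mathbb E_tz=0$.

### A.2 Two Lemmas

**Lemma A.1 (Pathwise error).** *Under Assumption 1,*

$$\|r\|^2\le3L^2\rho^2+\frac3T\operatorname{avg}\|v_{i,j}\|^2 .$$

*Proof.* Let $R=\operatorname{avg}\|r_{i,j}\|$ and $V=\operatorname{avg}\|v_{i,j}\|$. By Assumption 1 and (1),

$$\|r_{i,j}\|\le L\|w_{i,j}+\epsilon_{i,j}-w\|\le L\rho+L\eta_l\sum_{k=0}^{E-1}\big(\|v_{i,k}\|+\|r_{i,k}\|\big).$$

Averaging gives $R\le L\rho+(V+R)/\sqrt T$. Since $\sqrt T>7$, it follows that $\|r\|\le R\le\frac76(L\rho+V/\sqrt T)$. Now square, and use $2(7/6)^2<3$ and $V^2\le\operatorname{avg}\|v_{i,j}\|^2$. □

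**Lemma A.2 (Descent).** *If $f$ is $L$-smooth and $a\le1$, then*

$$\frac{\mathbb E_tf(w^{t+1})-f(w)}h\le-\frac{3-a}4\|G\|^2+a\,\mathbb E_t\|z\|^2+\mathbb E_t\|r\|^2 .$$

*Proof.* Smoothness and $Lh=a$ give

$$\begin{aligned}\frac{f(w^{t+1})-f(w)}h&\le-\langle G,G+z+r\rangle+\frac a2\|G+z+r\|^2\\&=-\Big(1-\frac a2\Big)\|G\|^2-(1-a)\langle G,z+r\rangle+\frac a2\|z+r\|^2 .\end{aligned}$$

Apply $-\langle G,r\rangle\le\frac14\|G\|^2+\|r\|^2$ and $\frac12\|z+r\|^2\le\|z\|^2+\|r\|^2$. Then take $\mathbb E_t$ and use $\mathbb E_tz=0$. □

### A.3 Proof of Theorem 1

Independence and Assumptions 2–3 give

$$\mathbb E_t\|z\|^2\le\frac{\sigma^2}{EN},\qquad \mathbb E_t\operatorname{avg}\|v_{i,j}\|^2\le\frac1N\sum_i\|\nabla f_i(w)\|^2+\sigma^2\le\|G\|^2+\sigma_g^2+\sigma^2.\tag{3}$$

The last step uses that the $\nabla f_i(w)$ average to $G$. Substituting Lemma A.1 and (3) into Lemma A.2 yields

$$\kappa\|\nabla f(w^t)\|^2\le\frac{f(w^t)-\mathbb E_tf(w^{t+1})}h+\frac{a\sigma^2}{EN}+\frac{3(\sigma_g^2+\sigma^2)}T+3L^2\rho^2 .\tag{4}$$

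For the last iterate, smoothness gives $f^*\le f(x-h\nabla f(x))\le f(x)-h(1-\frac a2)\|\nabla f(x)\|^2$ at every $x$. Since $\kappa\le1-\frac a2$,

$$\kappa\|\nabla f(w^T)\|^2\le\frac{f(w^T)-f^*}{h}.$$

Add this to (4) for $t=0,\dots,T-1$ and take expectations, which are finite by (4) and induction. The function values telescope to $\Delta/h$. Divide by $\kappa T$ and use $1/(hT)=L/\sqrt{ENT}$ and $a/(EN)=1/\sqrt{ENT}$ to obtain (2). □

**Remark 2.** The source's Lemma B.2 treats the errors $\zeta_{i,j}=\tilde g_{i,j}-\nabla f_i(w_{i,j}+\epsilon_{i,j})$ as centered noise. Suppose one grants that they are martingale differences with conditional variance at most $\sigma^2$. Then smoothness of the $f_i$ alone suffices for Theorem 1 and Corollary 1. Indeed, with $v_{i,j}=\nabla f_i(w)+\zeta_{i,j}$, we still have $\|r_{i,j}\|\le L\|w_{i,j}+\epsilon_{i,j}-w\|$, $\mathbb E_tz=0$ and (3), so the proof is unchanged.

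### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Put $G_0=\nabla f(w^0)$. Smoothness gives $\Delta\le\tilde\Delta+\rho\|G_0\|+L\rho^2/2$. Since $\rho\le T^{-1/2}$, $\sqrt T>7$ and $\kappa\ge9/20$,

$$\frac{L(\Delta-\tilde\Delta)}{\sqrt{ENT}}\le\frac{L\|G_0\|+L^2/14}{T}\le\frac{\kappa\|G_0\|^2+L^2}{T}.$$

Insert this into (2) and cancel the $t=0$ term. Using $1/T=a/\sqrt{ENT}$ and $a\le1$, we obtain

$$\kappa M_2\le\frac{L\tilde\Delta+4D}{\sqrt{ENT}}+\frac{3\sigma_g^2}T .$$

The first claim follows from $\kappa\ge C$. For the second, the hypothesis gives $L\tilde\Delta+4D\le\frac{3-a}2L\tilde\Delta$, while

$$\kappa\ge\frac{3-a}2\Big(\frac12-\frac{30}T\Big)\ge\frac{3-a}2\,C .$$

So $M_2$ is at most the sum of the first two terms of $\mathcal B$. □

*Proof of Corollary 2.* A nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$, as one sees by evaluating it at $x-\nabla\phi(x)/L$. We may therefore replace (3) by

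$$\mathbb E_t\|z\|^2\le\frac{2Lf(w)}{EN},\qquad \mathbb E_t\operatorname{avg}\|v_{i,j}\|^2\le2Lf(w).$$

Put $F_t=\mathbb Ef(w^t)$ and $b=1+8/T$. Since $2a\big(\frac a{EN}+\frac3T\big)\le\frac8T$, the two lemmas give

$$\frac h2\,\mathbb E\|\nabla f(w^t)\|^2\le bF_t-F_{t+1}+3hL^2\rho^2 .$$

Run one extra round for the analysis, divide by $b^{t+1}$, and sum over $t=0,\dots,T$. We have $F_{T+1}\ge0$, $\sum_{t\ge0}b^{-t-1}=T/8$ and $b^{T+1}\le e^9$. Hence

$$\frac{hT}2M_2\le e^9\Big(F_0+\frac38hTL^2\rho^2\Big),$$

which implies the claim. □

### A.5 Partial Client Participation

**Theorem 2.** *Let Assumptions 1–3 hold. In each round, let the server average over $K$ clients sampled uniformly without replacement, independently of the batches and of earlier rounds. Take $\eta_g=\sqrt{EK}$ and $T\ge EK$. Then (2) holds with $N$ replaced by $K$, also in $a$ and $\kappa$, and with $\sigma_g^2\sqrt{E/(KT)}$ added inside the bracket.*

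*Proof.* Let $\operatorname{avg}$ range over the sampled clients and their steps. Lemma A.1 is pathwise and is unchanged. Uniform sampling preserves $\mathbb E_tz=0$, and hence Lemma A.2. It also preserves the second bound in (3).

The vectors $d_i=\nabla f_i(w)-G$ sum to zero, so $\sum_{i\ne k}\langle d_i,d_k\rangle\le0$. Their sample mean therefore has second moment at most $\sigma_g^2/K$. The batch noise is centered given the sampled clients, so

$$\mathbb E_t\|z\|^2\le\frac{\sigma^2}{EK}+\frac{\sigma_g^2}K .$$

This adds $a\sigma_g^2/K=\sigma_g^2\sqrt{E/(KT)}$ to (4), and the summation in Appendix A.3 applies as before. □
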